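# Thompson Variable Selection Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Variable Selection (TVS) treats each of $p$ predictors as a Beta–Bernoulli arm and rewards the predictors that prove important in a randomly drawn model. Its regret is polynomial in $p$ and logarithmic in time when the feedback favors the right variables, by a fixed margin, in every model. We show that nothing of the kind survives if one assumes only that there is no wrong model at which to stop. We construct nearly orthogonal Gaussian linear regressions whose $\ell_0$-penalized least squares criterion has a single local optimum. TVS is run from uniform priors and rewards a variable when its leave-one-out importance reaches one. With probability tending to one, it finds the optimum, but only after $2^{2^{\Theta(p)}}$ rounds, although there are just $2^p$ models. In a collinear variant, the true model has five variables and a single least squares fit reveals it. With probability at least $15/16-o(1)$, TVS rewards none of the five for doubly exponentially many rounds. The designs are finely tuned, and the ratio of batch size to noise variance is exponential in $p$. The regret lower bound persists when the rewards are flipped independently at any fixed rate below one half.

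**Keywords:** *Combinatorial Bandits, Local Search, Lower Bounds, Thompson Sampling, Variable Selection*

## 1 The Cost of Reinforcement

A search through a large model space can fail in two ways. It can stop at a wrong model, or it can head for the right one too slowly. Randomization is the usual remedy for the first problem, and learning from past successes is a natural remedy for the second. Thompson Variable Selection, introduced by Liu and Ročková (2020), combines the two. It draws a subset of predictors, passes it to a learner, and raises the inclusion probability of each predictor that the learner finds useful.

Liu and Ročková bound the regret of TVS under *strong identifiability*. This condition asks that each signal be rewarded with probability above $1/2+\alpha$, and each noise variable with probability below $1/2-\alpha$, whatever other variables are present. With correlated predictors, however, the usefulness of a variable depends on its company. One would like to assume only that every wrong model can be improved by adding or dropping a variable. Stepwise search then succeeds within $2^p$ moves. We ask what guarantee TVS can have under this weaker condition.

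Thompson sampling is known to suffer in high dimensions. Wang and Chen (2018) give a combinatorial semi-bandit on which its regret is exponential in the size of the optimal action. Zhang and Combes (2021) obtain exponential bounds for linear rewards and factorial ones for nonlinear rewards. For fixed gaps these bounds are $\exp\{O(p\log p)\}$. They arise because many posterior draws must be large at once before the best action is tried. TVS includes each arm on the strength of its own draw, and it faces no such obstacle when the arms are unrelated.

A second line of work concerns learning in games. Wu, Xu and Yao (2022) and Panageas et al. (2023) show that accumulated history can make dual averaging and fictitious play exponentially slow. The closest result to ours is that of Anagnostides et al. (2026), who prove a doubly exponential lower bound for fictitious play in a binary-action potential game. Their players have full information and start at the head of a long path in the hypercube, off which the payoff is zero. We borrow the principle that a learner which never forgets takes geometrically longer over each step of a forced path. As in their analysis of regularized learners, we also prolong the first period so that later fluctuations are negligible. Our path adapts a Max-Cut construction of Michel and Scott (2024).

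This paper proves a doubly exponential lower bound for Thompson sampling with set-dependent semi-bandit feedback. The algorithm starts from uniform priors, the feedback comes from least squares, and the criterion has only one local optimum. We also prove that TVS does converge on our examples, with matching upper and lower bounds on the $\log\log$ scale. Liu and Ročková set aside the idea of making each of the $2^p$ models an arm because it is too expensive. In the worst case, TVS is exponentially more expensive than trying all of them.

Our examples are worst-case constructions, in the spirit of the long LASSO paths of Mairal and Yu (2012). They use a least squares importance measure rather than BART, and they require the ratio of batch size to noise variance to be exponential in $p$.

Section 2 recalls the algorithm. Section 3 builds the regression, Section 4 states the theorems and Section 5 discusses them. The theorems are proved in the Appendix.

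## 2 Thompson Variable Selection Revisited

We study TVS with uniform priors and the median probability threshold. Each arm $i$ starts from $a_i(1)=b_i(1)=1$. In round $t$ it belongs to the played set $S_t$ if an independent $\mathrm{Beta}(a_i(t),b_i(t))$ draw is at least $1/2$. Each played arm receives $\gamma_i^t\in\{0,1\}$. If $\gamma_i^t=1$, the arm is *rewarded* and $a_i$ increases by one. Otherwise it is *punished* and $b_i$ increases by one. We call
$$d_i(t)=a_i(t)-b_i(t)$$
the *balance* of arm $i$. The reported model consists of the arms with posterior mean at least $1/2$, that is, $\widehat S_t=\{i:d_i(t)\ge0\}$.

A batch of data consists of a fixed design $X$ with columns $x_i\in\mathbb R^s$ and a response $Y\sim N(\mu,\sigma^2I_s)$, where $\mu=X\beta$. In the *online* mode each round has a fresh response vector. In the *offline* mode one response vector is reused. Our results cover both modes.

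We use the inner product $\langle u,v\rangle=u'v/s$ and write $\Pi_S$ for the projection onto the columns in $S$. Following the online rule of Liu and Ročková, we reward a variable when an importance measure reaches one:
$$\gamma_i^t=\mathbb I[IM(i;S_t)\ge1],\qquad IM(i;S)=\|\Pi_SY\|^2-\|\Pi_{S\setminus\{i\}}Y\|^2. \tag{1}$$
This measure is the rise in mean squared error caused by dropping $x_i$. It is an in-sample version of leave-one-covariate-out importance (Lei et al., 2018).

The noiseless version of (1) is governed by the $\ell_0$-penalized criterion
$$F(S)=\|\Pi_S\mu\|^2-|S|.$$
For any set function $G$, we call $G(S)-G(S\setminus\{i\})$ an *increment*. The *rule* of $G$ maps $S$ to the set of $i\in S$ with a positive increment. A *local maximum* is a set that no single addition or deletion improves. All increments in this paper are nonzero. We write $A$ for the rule of $F$.

Let $\theta_i(S)$ be the probability that $i$ is rewarded when $S$ is evaluated on a random batch. The mean global reward and the regret are
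$$r(S)=D\sum_{i\in S}[2\theta_i(S)-1],\qquad Reg(T)=\mathbb E\sum_{t=1}^T\Big[\max_S r(S)-r(S_t)\Big],$$
where $D=\log[(1+\sqrt5)/2]>0.48$. Under strong identifiability with fixed $\alpha$, Theorem 1 of Liu and Ročková gives $Reg(T)=O(p^2\log T)$.

We state convergence in terms of $\widehat S_t$. An arm that stopped being played would keep a fixed positive probability of being played, so every arm is played infinitely often. Hence $S_t$ itself cannot settle on a proper subset of the variables, contrary to the statement of their Theorem 2.

## 3 Variable Selection as a Counter

Throughout, $h$ is a large integer and
$$m=10h+2,\qquad p=3m,\qquad L=(7\cdot3^h-5)/2\asymp3^{p/30}.$$
The letters $c$ and $C$ denote positive absolute constants. The predictors fall into three groups of size $m$. The *counter variables* $V$ force a long sequence of exchanges. The *starters* $U=\{u_1,\dots,u_m\}$ bring TVS to the beginning of that sequence. The *bonus variables* $Z=\{z_1,\dots,z_m\}$ become useful only at its end.

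### 3.1 The Counter

The next lemma modifies the eight-vertex gadget of Michel and Scott (2024). We use ten vertices so that all edge weights are positive, which gives property (ii). This property will control the exploratory plays of TVS. We also need the uniqueness in (iv).

**Lemma 1.** *There is a quadratic function $G_0$ of the inclusion indicators on $V$, with integer coefficients and nonzero increments bounded in absolute value by $10^{h+2}$, whose rule $A_0$ has the following properties. There are sets $W_0,\dots,W_L$ of size $m/2$, with $W_k=(W_{k-1}\cup\{j_k\})\setminus\{i_k\}$, $j_k\notin W_{k-1}$ and $i_k\in W_{k-1}$, such that:*

*(i) $A_0(W_k)=W_k$ for $k\ge0$, and $A_0(W_{k-1}\cup\{j_k\})=W_k$ for $k\ge1$.*

*(ii) $A_0(S)\subseteq W_{k-1}\cup\{j_k\}$ whenever $S\supseteq W_{k-1}$, and $A_0(S)\subseteq W_L$ whenever $S\supseteq W_L$.*

*(iii) $i_{k+1}\ne j_k$ for all $k$, and $i_L$ belongs to each of $W_0,\dots,W_{L-1}$.*

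*(iv) $W_L$ is the only local maximum of $G_0$.*

*Proof.* Arrange $V$ in levels $0,\dots,h$. Level $0$ is an edge of weight $9$, with a first and a last vertex. Level $\ell\ge1$ is a path $v_1,\dots,v_{10}$ with successive edge weights
$$(9,7,7,6,4,4,3,1,1)\times10^\ell.$$
Its *taps* $v_2,v_5,v_8$ are joined to the first vertex of level $\ell-1$ by edges of weight $10^\ell$. Its *gates* $v_3,v_6,v_9$ are joined to the last vertex of level $\ell-1$ by edges of weight $1$.

Put $\xi_v=+1$ if $v\in S$ and $\xi_v=-1$ otherwise. With $v^\circ$ the first vertex of level $h$ and $w_{uv}$ the edge weights, define
$$G_0(S)=10^{h+1}\xi_{v^\circ}-\sum_{\text{edges }uv}w_{uv}\xi_u\xi_v.$$
A vertex *prefers* the sign that gives the larger value of $G_0$ when the other signs are fixed. It is *content* if it has that sign. Comparing weights shows that all preferences are strict and are as follows.

- The vertex $v^\circ$ prefers $+$. The first vertex of any lower level prefers the opposite of the majority of the three taps above it.
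- A gate prefers the opposite of the majority of its three neighbors.
- Every other vertex prefers the opposite of its predecessor in its level.

Consider levels $0,\dots,\ell$, with the preference of the first vertex of level $\ell$ held at a sign $\zeta$, which we call the *input*. No other preference in these levels depends on higher levels. Let $P_\ell(\zeta)$ be the state in which each level alternates in sign, starting from $\zeta$. We prove two claims by induction on $\ell$.

(a) $P_\ell(\zeta)$ is the only state in which all vertices are content.

(b) Start from $P_\ell(-\zeta)$ and repeatedly flip a vertex that is not content. There is exactly one such vertex at each step until $P_\ell(\zeta)$ is reached. The new signs alternate $\zeta,-\zeta,\dots,-\zeta$. Each vertex of level $\ell$ flips once, and its last vertex flips last.

Both claims are clear for $\ell=0$. For the inductive step we may take $\zeta=+$, by symmetry.

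For (a), all vertices are content in $P_\ell(+)$. Conversely, suppose that all are content, and identify $v_k$ with its sign. Then $v_1=+$, $v_2=-$, $v_5=-v_4=v_3$, $v_8=-v_7=v_6$ and $v_{10}=-v_9$. By induction the lower levels are in a state $P_{\ell-1}(\pm)$, and the last vertex of level $\ell-1$ has sign $\mathrm{maj}(-,v_3,v_6)$. If $v_3=-$, this sign is $-$, so $v_3$ prefers $+$. Hence $v_3=+$. If $v_6=+$, this sign is $+$, so $v_6$ prefers $-$. Hence $v_6=-$. Now $v_9$ has two negative neighbors, so $v_9=+$, and the state is $P_\ell(+)$.

For (b), level $\ell$ passes through the following states.

| Just flipped | $v_1,\dots,v_{10}$ | Input to level $\ell-1$ | Waiting gate |
|---|---|---|---|
| none | `- + - + - + - + - +` | $-$ | none |
| $v_1,v_2$ | `+ - - + - + - + - +` | $+$ | $v_3$ |
| $v_3,v_4,v_5$ | `+ - + - + + - + - +` | $-$ | $v_6$ |
| $v_6,v_7,v_8$ | `+ - + - + - + - - +` | $+$ | $v_9$ |
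| $v_9,v_{10}$ | `+ - + - + - + - + -` | $+$ | none |

The flips listed in each row are forced, in the order shown. In each of the three middle rows a tap has just reversed the input, so the lower levels make a full run by induction. Meanwhile the waiting gate has path neighbors of opposite signs. It stays content until the last vertex of level $\ell-1$ flips, which ends that run. The other vertices of level $\ell$ are content throughout the run. The new signs alternate, and (b) follows.

The number of flips satisfies $n_0=2$ and $n_\ell=3n_{\ell-1}+10$, so $n_h=2L$. Let $W_0$ correspond to $P_h(-)$, and call the successive flips $j_1,i_1,\dots,j_L,i_L$. Claim (b) gives (i), and claim (a) gives (iv).

Because all edge weights are positive, the increment of a variable can only fall when others are added. A vertex that is absent and content at $W_k$ therefore has a negative increment in every superset of $W_k$ that contains it. This gives (ii).

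Finally, two runs of a level are separated by at least three flips in the level above, so $i_{k+1}\ne j_k$. The vertex $i_L$ is the last vertex of level $h$ and flips only once. This gives (iii). ∎

### 3.2 The Feedback Rule

TVS begins with a uniformly random subset, not with $W_0$. The starters will hold the counter at $W_0$ until the posteriors have become concentrated.

**Lemma 2.** *There is a quadratic function $G$ on the subsets of $U\cup V\cup Z$, with integer coefficients of size at most $e^{Cp}$ and nonzero increments, whose rule is as follows.*

*(R1) A played starter $u_k$ is rewarded if and only if $u_1,\dots,u_{k-1}\in S$.*

*(R2) The rewarded counter variables are $A_0(S\cap V)$ if $U\subseteq S$, and $S\cap W_0$ otherwise.*

*(R3) A played bonus variable is rewarded if and only if $S\setminus Z=U\cup W_L$.*

*The only local maximum of $G$ is $S^\star=U\cup W_L\cup Z$.*

*Proof.* Put $H=4m\,10^{h+2}$ and $H_k=3^{m-k}m(H+3)$, and define
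$$\begin{aligned}G(S)={}&\sum_{k=1}^mH_k\,\mathbb I[u_k\in S]\big(1-2|\{u_1,\dots,u_{k-1}\}\setminus S|\big)-H\,|U\setminus S|\,|(S\cap V)\triangle W_0|\\&+3m\,G_0(S\cap V)+|S\cap Z|\,\big(1-2|(S\setminus Z)\triangle(U\cup W_L)|\big).\end{aligned}\tag{2}$$
Each cardinality is affine in the inclusion indicators, so $G$ is quadratic. Bonus variables occur only in the last term, which gives (R3). That term contributes at most $2m$ in absolute value to any other increment.

For a counter variable, the second term contributes $\pm H|U\setminus S|$. It decides the sign when it is nonzero, and otherwise the third term does. This gives (R2).

For $u_k$, the $k$th summand contributes at least $H_k$ in absolute value. Everything else contributes at most $2\sum_{l>k}H_l+Hm+2m<H_k$. This gives (R1).

A local maximum contains $U$ by (R1). It meets $V$ in $W_L$ by (R2) and Lemma 1(iv), and it contains $Z$ by (R3). ∎

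### 3.3 The Design

Subtract a constant and write $G(S)=\sum_{i\in S}g_i-\frac12\sum_{i,j\in S}J_{ij}$, where $J$ is symmetric with zero diagonal. Put
$$\Lambda=\max\{1,\|J\|_{\rm op},\|g\|_\infty\},\qquad\varepsilon=1/(16p\Lambda^2)\ge e^{-Cp}.$$

**Lemma 3.** *For $s\ge p$, choose columns with Gram matrix $I+\varepsilon J$, and choose $\mu$ in their span with $\langle x_i,\mu\rangle=1+\varepsilon g_i$. Then*
$$|F(S)-2\varepsilon G(S)|\le\varepsilon/3\quad\text{for all }S.$$
*Hence $F$ has the rule (R1)–(R3), and its increments are at least $\varepsilon$ in absolute value.*

*Proof.* Restricting vectors and matrices to $S$,
$$\|\Pi_S\mu\|^2=(\mathbf 1+\varepsilon g)'(I+\varepsilon J)^{-1}(\mathbf 1+\varepsilon g).$$
Since $\varepsilon\Lambda\le1/16$, the inverse differs from $I-\varepsilon J$ by at most $\frac{16}{15}\varepsilon^2\Lambda^2$ in operator norm. The terms of order zero and one in $\varepsilon$ sum to $|S|+2\varepsilon G(S)$. The remaining terms total at most $5p\varepsilon^2\Lambda^2<\varepsilon/3$ in absolute value. The increments of $G$ are nonzero integers, which gives the last assertion. ∎

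The statistic $IM(i;S)$ equals $\langle Y,e\rangle^2$ for a unit vector $e$, and $\langle Y-\mu,e\rangle\sim N(0,\sigma^2/s)$. If the noiseless importance is at least $\varepsilon$ away from one, its square root is at least $\varepsilon/3$ away from one. Therefore, when
$$s\ge20\cdot4^p\sigma^2/\varepsilon^2, \tag{3}$$
a given reward (1) disagrees with $A$ with probability at most
$$2\exp\{-s\varepsilon^2/(18\sigma^2)\}\le\eta:=\exp(-4^p).$$
Condition (3) holds whenever $s\ge e^{Cp}\sigma^2$.

## 4 Doubly Exponential Lower Bounds

### 4.1 Regret Analysis

A variable that has been rewarded for a long time must be punished for about as long before TVS lets it go. While $i_k$ is being punished, $i_{k+1}$ is still being rewarded. By Lemma 1(iii), it was also rewarded during the preceding exchange. Each exchange thus lasts, up to small errors, at least as long as the previous two together, and there are exponentially many exchanges.

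**Theorem 1.** *Let $h$ be sufficiently large, let $s\ge p$ satisfy (3), and take the regression of Lemma 3. Run TVS with the reward (1), online or offline.*

*(a) The eigenvalues of $X'X/s$ lie in $[1-1/p,1+1/p]$. The set $S^\star$ is the only local maximum of $F$ and the only maximizer of $r$. Each $\theta_i(S)$ is within $\eta$ of $\mathbb I[i\in A(S)]$.*

*(b) With probability at least $1-e^{-cp}$, neither $S_t$ nor $\widehat S_t$ equals $S^\star$ for any $t\le1.4^L$. Moreover,*
$$Reg(T)\ge pT/15\quad\text{for all }T\le1.4^L.$$

*(c) With probability at least $1-e^{-cp}$, we have $\widehat S_t=S^\star$ for all $t\ge2^{10pL}$.*

*Proof.* Appendix A.

With high probability, the time $T^\star$ at which the reported model settles therefore satisfies
$$\log\log T^\star=\frac{\log3}{30}\,p+O(\log p).$$
No policy loses more than $2Dp$ per round. Up to time $1.4^L$, TVS is thus within a constant factor of the largest regret possible. In particular, for no fixed $\kappa>0$ can a bound
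$$Reg(T)\le\exp\{e^{o(p)}\}\,T^{1-\kappa}$$
hold over all regressions with the properties in (a). By contrast, playing every subset once reveals $A$, and hence $S^\star$, with probability at least $1-p2^p\eta$.

The theorem can also be read in terms of the batch size. With $\sigma=1$ and $s=\lceil e^{Cp}\rceil$, there are only $O(\log s)$ predictors, and TVS needs $\exp(s^c)$ batches.

### 4.2 Sparse Recovery

In Theorem 1 the noiseless importances are all close to the threshold, and $S^\star$ is the optimum of a criterion rather than the support of $\beta$. With one more column, the same delay hides a sparse true model whose variables have arbitrarily large importance.

**Theorem 2.** *Let $h$ be sufficiently large, $5\le q\le m$ and $B\ge2$, and let $s\ge p+1$ satisfy (3). There is a regression with $p+1$ linearly independent predictors, whose coefficient vector has a support $S_0$ of size $q$, with the following properties.*

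*(a) The set $S_0$ is the only local maximum of $F$. In every model containing $S_0$, the noiseless importance is at least $B$ for the true variables and zero for the others. Every model $S\not\supseteq S_0$ has $\|\mu-\Pi_S\mu\|^2\ge B$.*

*(b) Run TVS with the reward (1), online or offline. With probability at least $1-2^{1-q}-e^{-cp}$, no true variable is rewarded in any round $t\le1.4^L$, and*
$$\widehat S_t\cap S_0=\emptyset\ \text{ for }p<t\le1.4^L,\qquad\widehat S_t=S_0\ \text{ for }t\ge2^{10pL}.$$

*Proof.* Appendix B.

Here the margin inequalities of strong identifiability hold on every superset of $S_0$. A single round that played all the variables would return $S_0$ with probability at least $1-(p+1)\eta$. The price of this stronger conclusion is that the true predictors are nearly collinear.

### 4.3 Weak Learners

TVS is meant to be used with learners that make mistakes, and one might hope that mistakes would knock it off the long path. Independent mistakes do not.

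**Theorem 3.** *Fix $0<\alpha<1/2$. Generate rewards by (R1)–(R3) and flip each one independently with probability $1/2-\alpha$. There is $c_\alpha>0$ such that, for all sufficiently large $h$, with probability at least $1-e^{-c_\alpha p}$ TVS does not play $S^\star$ in any round $t\le1.4^L$. Moreover, $Reg(T)\ge\alpha pT/10$ for all $T\le1.4^L$.*

*Proof.* Appendix C.

## 5 Discussion

Strong identifiability does more than exclude wrong local optima. It also prevents a variable from building up evidence that must later be undone. Our examples show that this second role cannot be dropped. Large reward margins, a nearly orthogonal design and a unique local optimum together do not give even a singly exponential guarantee. Each step of a forced stepwise search multiplies the elapsed time of TVS by a constant factor.

Fine tuning is needed here only for the second exponential. To see this, take orthonormal $e_1,\dots,e_{p+1}$ with average $\bar e$, and put
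$$x_k=e_k-e_{k+1},\qquad \mu=2\sqrt{p(p+1)}\,(e_1-\bar e).$$
If $S$ contains $1,\dots,k$ but not $k+1$, then $\|\Pi_S\mu\|^2=4p(p+1)k/(k+1)$. Every noiseless importance is therefore zero or at least four, and the rule is (R1). By Lemma 4 below and a Gaussian union bound, $s\ge p\sigma^2$ is enough to conclude that, with high probability, TVS does not play the true (full) model in its first $(5/4)^{p/4}$ rounds.

We have not shown that BART rewards or typical random designs produce such delays. Our upper bounds concern only the examples constructed here. Since the delay comes from old evidence, it would be interesting to know what general guarantee can be recovered by capping or discounting the counts.

## Appendix A: Proof of Theorem 1

We first prove part (a). The eigenvalue bound follows from $\varepsilon\Lambda\le1/p$. The assertions about $F$ and $\theta_i(S)$ were proved in Section 3. Up to an error of $2p\eta$, the quantity $r(S)/D$ equals $|A(S)|-|S\setminus A(S)|$. This equals $5m/2$ at $S^\star$. It is at most $2m$ if $A(S)\cap Z=\emptyset$. In all other cases $S\subseteq S^\star$ by (R3), and it is at most $|S|$. Thus $S^\star$ is the only maximizer of $r$, and
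$$r(S^\star)-r(S)\ge D(p/6-4p\eta)\quad\text{if }A(S)\cap Z=\emptyset. \tag{4}$$

For (b) and (c), we list events of high probability and then argue deterministically on their intersection. Inequalities below are asserted for sufficiently large $p$.

### A.1 The Good Event

Write
$$\psi(a,b)=\mathbb P[\mathrm{Beta}(a,b)\ge1/2]=\mathbb P[\mathrm{Bin}(a+b-1,1/2)\le a-1].$$
Then $\psi(a,b)=1-\psi(b,a)$, and $\psi(a,b)\ge1/2$ when $a\ge b$. We realize TVS with independent uniform variables $\omega_{i,t}$, so that $i\in S_t$ if and only if $\omega_{i,t}\le\psi(a_i(t),b_i(t))$.

The *ideal run* uses the same uniforms and takes its rewards from $A$. The *shadow* of an arm uses that arm's uniforms and is punished at every play. A round is *full* if it plays all the starters. Put
$$t_0=\lfloor(5/4)^{m/4}\rfloor,\qquad K(t)=\max(t,t_0)^{2/3},\qquad Q=4^p,\qquad T_{\max}=2^{2^p}.$$

**Lemma 4.** *A shadow is played in round $t$ with probability $\nu_t\le2/(t+3)$. Under (R1), with probability at least $1-e^{-m/32}$ no round $t\le t_0$ is full.*

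*Proof.* The conditional play probability of a shadow starts at $1/2$ and halves at each play. Jensen's inequality gives $\nu_{t+1}\le\nu_t-\nu_t^2/2$. Hence $1/\nu_{t+1}\ge1/\nu_t+1/2$, which proves the first claim. A shadow is therefore played during $[t,5t/4]$ with probability at most $(t/4+1)\cdot2/(t+3)\le5/8$.

Let $\rho_0=1$, and let $\rho_k$ be the first round that plays all of $u_1,\dots,u_k$. By (R1), the times $\rho_0,\dots,\rho_{k-1}$ depend only on the uniforms of $u_1,\dots,u_{k-1}$. The arm $u_k$ is not rewarded before $\rho_k$, so its shadow is played in round $\rho_k$. Given the uniforms of the earlier starters, we thus have $\rho_k\ge\frac54\rho_{k-1}+\frac14$ with probability at least $3/8$. By Hoeffding's inequality this happens for at least $m/4$ values of $k$, except with probability $e^{-m/32}$. In that case $\rho_m>t_0$. ∎

The next lemma bounds the time that a discarded variable needs to return. It is used only for the upper bounds. Its potential sums reciprocal play probabilities, a device that goes back to Agrawal and Goyal (2012). Here we also control the growth of that sum under adaptively timed punishments.

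In the ideal run, call round $t$ *favorable* to $i$ if $i\in A(S_t\cup\{i\})$. Let $N_i(t)$ count the unfavorable rounds before $t$. Let $M_i(t)$ count the favorable rounds before $t$ in which $i$ was not played.

**Lemma 5.** *For any deterministic rule $A$ and any arm $i$, with probability at least $1-10(2^p+1)/Q$,*
$$M_i(t)\le Q\,[N_i(t)+1]\quad\text{for all }t\le T_{\max}.$$

*Proof.* Let $\Gamma_b$ be the number of heads before the $b$th tail of a fair coin, so that $\psi(a,b)=\mathbb P(\Gamma_b<a)$. Define
$$\phi(a,b)=\frac{1-\psi(a,b)}{\min\{\psi(a,b),1/2\}},\qquad\Phi(a,b)=\sum_{k\ge a}\phi(k,b).$$
Then $\Phi(1,1)=2\,\mathbb E\Gamma_1=2$.

Condition on the past and on $S_t\setminus\{i\}$. This determines whether the round is favorable, and $i$ is still played with probability $\psi=\psi(a,b)$. In a favorable round, the expected change of $\Phi+M_i$ is $-\psi\,\phi(a,b)+1-\psi\le0$.

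In an unfavorable round, the expected change is $\psi$ times
$$\Phi(a,b+1)-\Phi(a,b)=\phi(a,b+1)+\sum_{k\ge a}[\phi(k+1,b+1)-\phi(k,b)]. \tag{5}$$
Since $\psi(a,b+1)\ge\psi/2$, we have $\psi\,\phi(a,b+1)\le2$. For $k<b$ and $\Xi\sim\mathrm{Bin}(k+b-1,1/2)$,
$$\psi(k+1,b+1)-\psi(k,b)=\tfrac14[\mathbb P(\Xi=k)-\mathbb P(\Xi=k-1)]\ge0,$$
so the summands of (5) with $k<b$ are nonpositive. With $k_0=\max(a,b)$, the other summands total
$$2\,\mathbb E(\Gamma_{b+1}-k_0)^+-2\,\mathbb E(\Gamma_b-k_0+1)^+\le2\,\mathbb E(\Gamma_1-1)^+=1.$$
The expected change in an unfavorable round is therefore at most $3$.

For an integer $n\ge1$, the process $\Phi+M_i+3(n-N_i)$, stopped when $N_i$ reaches $n$, is thus a nonnegative supermartingale. It starts at $2+3n\le5n$. By the maximal inequality it reaches $Qn/2$ with probability at most $10/Q$. Take a union bound over the $2^p+1$ powers of two $n\le T_{\max}$. For a given $t$, use the one with $N_i(t)+1\le n<2[N_i(t)+1]$. ∎

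We work on the intersection of the following events.

- **(E0)** No actual reward up to round $T_{\max}$ disagrees with $A$. For each arm and each $n$, at most $n/10$ of its first $n$ later outcomes $\gamma_i^t$ disagree with $A$.
- **(E1)** In both runs and at all times, an arm with $d_i(t)\ge K(t)$ is played, and an arm with $d_i(t)\le-K(t)$ is not.
- **(E2)** No round $t\le t_0$ of the ideal run is full.
- **(E3)** The conclusion of Lemma 5 holds for every arm.
- **(E4)** For every $i$ and $t\ge\sqrt{t_0}$, at least $t/3$ of $\omega_{i,1},\dots,\omega_{i,t}$ are at most $1/2$.

Online, (E0) fails with probability at most $pT_{\max}\eta+p\sum_{n\ge1}2^n\eta^{n/10}$. Offline, it fails with probability at most $p2^p\eta$. Since $a_i(t)+b_i(t)-1\le t$, Hoeffding's inequality bounds the chance that a given arm violates (E1) in round $t$ by $\exp\{-K(t)^2/(2t)\}\le\exp\{-\max(t,t_0)^{1/3}/2\}$. The corresponding bound for (E4) is $e^{-t/18}$. Together with Lemmas 4 and 5, these bounds show that the intersection has probability at least $1-e^{-cp}$.

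We record two consequences. By (E1), every balance satisfies
$$d_i(t)>-K(t)-1. \tag{6}$$
An arm with nonnegative balance is played whenever $\omega_{i,t}\le1/2$. For $T\ge t_0$, (E4) provides at least $T$ such rounds in $[T,7T)$. Since $d_i(T)<T$,
$$\text{an arm that is not rewarded during }[T,7T)\text{ has }d_i(7T)<0. \tag{7}$$

Our error terms will be $O(R(t))$, with absolute implied constants, where $R(t)=p^2K(t)$. As $p\to\infty$, we have $R(t)/t\to0$ uniformly in $t\ge t_0$. We also have
$$Q\,[T+O(R(t))]\le t/10\quad\text{when }t=Q^4T\text{ and }T\ge t_0, \tag{8}$$
because then $R(t)/t\le p^2Q^{-4/3}$.

### A.2 Following the Path

This subsection concerns the ideal run. Let $\tau_0$ be the first $t\ge t_0$ at which all starters have balance at least $K(t)$. For $1\le k\le L$, let $\tau_k$ be the first $t>\tau_{k-1}$ at which some arm of $W_{k-1}$ has balance below $K(t)$. We will maintain the invariant
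$$\begin{cases}d_i(\tau_k)\ge0.3\,\tau_k&\text{for }i\in W_k,\\ d_i(\tau_k)\ge0.5\,\tau_k&\text{for }i\in W_k\setminus\{j_k\},\\ d_i(\tau_k)\le pK(\tau_k)&\text{for }i\in V\setminus W_k.\end{cases}\tag{$I_k$}$$
For $k=0$, the second line applies to all of $W_0$.

**Lemma 6.** *(a) The arms of $W_0$ have balance at least $K(t)$ for $t_0\le t\le\tau_0$. If $\tau_0<\infty$, then $(I_0)$ holds and all rounds from $\tau_0$ on are full. (b) We have $\tau_0\le Q^{2m}$.*

*Proof.* Call a starter *locked* at time $t$ if it and all earlier starters have balance at least $K(t)$. A locked starter is played and rewarded. It stays locked, since $K$ grows by less than one per round.

While $u_k$ is the first unlocked starter, it is never punished, and it gains one in every full round. By (6), its balance during this period lies between $-K(t)-1$ and $K(t)$. Hence, for $t\le\tau_0$, at most $m[2K(t)+2]\le pK(t)$ rounds before $t$ are full.

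By (E2) and (R2), an arm of $W_0$ is not punished before $t_0$. By (E4), its balance reaches $K(t_0)$ within $\lceil3K(t_0)\rceil$ rounds, after which (E1) keeps it in play. Thus
$$d_i(t_0)\ge0.9\,t_0\quad\text{for }i\in W_0. \tag{9}$$
Such an arm can be punished only in full rounds. By induction on $t\in[t_0,\tau_0]$, it is always played and has $d_i(t)\ge0.9\,t-2pK(t)\ge t/2$. The other counter arms can be rewarded only in full rounds. This proves (a).

For (b), fix $t_0\le t\le\min(\tau_0,T_{\max})$. Let $n_k$ count the rounds before $t$ that omit at least one of $u_1,\dots,u_k$, with $n_0=0$. Then $N_{u_k}(t)=n_{k-1}$ and $n_k=n_{k-1}+M_{u_k}(t)$. By (E3), $n_k+1\le(Q+1)(n_{k-1}+1)$. Therefore $t\le(Q+1)^m+pK(t)$, which forces $t\le Q^{2m}<T_{\max}$. ∎

**Lemma 7.** *Suppose that $T=\tau_{k-1}$ is finite and $(I_{k-1})$ holds. (a) If $\tau_k<\infty$, then $\tau_k\ge1.4\,T$ and $(I_k)$ holds. (b) If $Q^4T\le T_{\max}$, then $\tau_k<Q^4T$.*

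*Proof.* Fix $T\le t\le\tau_k$. Every round in $[T,t)$ plays $U\cup W_{k-1}$. Let $n_1$ count those in which the played counter variables are exactly $W_{k-1}$. Let $n_2$ count those in which they are exactly $W_{k-1}\cup\{j_k\}$. Call the remaining rounds *stray*.

A stray round plays a counter arm outside $W_{k-1}\cup\{j_k\}$. By Lemma 1(ii), such an arm is punished at every play. Its balance starts at no more than $pK(T)$ and obeys (6). Hence there are $O(R(t))$ stray rounds, and Lemma 1(i) gives
$$\begin{aligned}n_1+n_2&=t-T+O(R(t)),\\ d_{i_k}(t)&=d_{i_k}(T)+n_1-n_2+O(R(t)),\\ d_{j_k}(t)&=n_2+O(R(t)),\\ d_i(t)&=d_i(T)+t-T+O(R(t))\quad\text{for }i\in W_{k-1}\setminus\{i_k\}.\end{aligned}\tag{10}$$

For (a), take $t=\tau_k$. The balances in the last line exceed $K(t)$, so the arm that has fallen below $K(t)$ is $i_k$. By Lemma 1(iii) and $(I_{k-1})$, we have $d_{i_k}(T)\ge T/2$. Therefore $n_2-n_1\ge T/2-O(R(t))$. Combining this with the first line of (10) gives
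$$T\le\tfrac23t+O(R(t)),\qquad n_2\ge\tfrac12(t-T/2)-O(R(t))\ge\tfrac13t-O(R(t)).$$
Thus $t\ge1.4\,T$ and $d_{j_k}(t)\ge0.3\,t$. The other arms of $W_k$ have
$$d_i(t)\ge t-0.7\,T-O(R(t))\ge\tfrac8{15}t-O(R(t))\ge t/2.$$
Finally, $d_{i_k}(t)<K(t)$, and the balances of the remaining counter arms have not increased. This proves $(I_k)$.

For (b), suppose that $t=Q^4T\le\tau_k$. Since $d_{i_k}(t)\ge0$ and $d_{i_k}(T)\le T$, equation (10) gives $t\le2T+2n_1+O(R(t))$. Every round in $[T,t)$ that is not stray is favorable to $j_k$. By (E3) and (8),
$$n_1\le M_{j_k}(t)\le Q[T+O(R(t))]\le t/10,$$
which is a contradiction. ∎

For large $p$ we have $Q^{2m+4L+5}\le2^{10pL}\le T_{\max}$. Lemmas 6 and 7 therefore give
$$1.4^L\,t_0\le\tau_L\le Q^{2m+4L}. \tag{11}$$

The arm $i_L$ lies in $W_0,\dots,W_{L-1}$ but not in $S^\star$. It has nonnegative balance at all times before $\tau_L$, and it is played throughout $[t_0,\tau_L)$. Earlier rounds are not full. Hence
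$$\widehat S_t\ne S^\star\quad\text{and}\quad S_t\setminus Z\ne U\cup W_L\qquad\text{for all }t<\tau_L. \tag{12}$$
By (E0), the actual and ideal runs agree up to $T_{\max}$. Part (b) of the theorem now follows from (4), (11) and (12), since the regret of each round is nonnegative and $D/6>1/15$.

### A.3 Convergence

**Lemma 8.** *Suppose that $A(S^\circ)=S^\circ$ and that $A(S)\subseteq S^\circ$ for all $S\supseteq S^\circ$. Suppose that at some time $T\in[t_0,T_{\max}]$ the arms of $S^\circ$ have balance at least $T/4$ and all others have negative balance. Then the actual run has $\widehat S_t=S^\circ$ for all $t\ge T$.*

*Proof.* Suppose that the arms of $S^\circ$ have had balance at least $K(\cdot)$ throughout $[T,t)$, so that they have always been played. By (E0), any other arm has lost at least $0.8\,n$ after $n$ further plays. Its balance stays negative, and by (6) it has been played at most $2K(t)$ times. All but $O(R(t))$ of these rounds therefore play exactly $S^\circ$. By (E0) again, each arm of $S^\circ$ has
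$$d_i(t)\ge T/4+0.8\,(t-T)-O(R(t))\ge K(t).$$
Induction on $t$ completes the proof. ∎

Put $T=\tau_L$ and $T'=Q^4T$, and consider $t\in[T,T']$. As long as the arms of $W_L$ have balance at least $K(\cdot)$, Lemma 1(ii) shows that no arm of $V\setminus W_L$ is rewarded. Only $O(R(t))$ rounds in $[T,t)$ play such an arm, and all other rounds reward every arm of $W_L$. The arms of $W_L$ thus have balance at least $0.3\,t-O(R(t))\ge t/4$, so the condition on their balances never fails.

All but $O(R(T'))$ rounds in $[T,T')$ are favorable to every bonus arm $z$. By (E3) and (8),
$$d_z(T')\ge T'-1-M_z(T')-2N_z(T')\ge T'/2. \tag{13}$$
The starters have balance at least $T'-\tau_0$. The arms of $V\setminus W_L$ have negative balance by (7). Lemma 8 therefore applies to $S^\star$ at time $T'\le2^{10pL}$, which proves part (c). ∎

## Appendix B: Proof of Theorem 2

**The design.** Start from the columns of Lemma 3 and rename their mean vector $\mu_1$. Choose $e$ orthogonal to all of them with $\|e\|^2=B+1$, and put $\mu=\mu_1+e$. This leaves $F$ unchanged on the original variables. For a small $\delta>0$, append the column
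$$x_0=\sum_{l=1}^{q-1}\delta^{l-1}x_{z_l}+\delta^{q-1}\mu.$$
The $p+1$ columns are linearly independent. Solving for $\mu$ shows that the support of its coefficient vector is $S_0=\{0,z_1,\dots,z_{q-1}\}$. Call a set *complete* if it contains $S_0$.

Suppose that $S$ contains $0$ but is not complete, and let $z_l$ be the first bonus variable missing from it. Subtracting the earlier terms from $x_0$ and rescaling replaces $x_0$ by $x_{z_l}+O(\delta)$, without changing the span of $S$. Hence $F(S)\to F((S\setminus\{0\})\cup\{z_l\})$ as $\delta\to0$. Choose $\delta$ so that the difference is at most $\varepsilon/6$ for all such $S$.

Formula (2) depends on the bonus variables only through their number. On all incomplete sets, $F$ is therefore within $\varepsilon/2$ of $2\varepsilon G$, where $0$ is counted as one more bonus variable. So (R1)–(R3) hold on these sets, with increments at least $\varepsilon$ in absolute value.

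Incomplete sets have $\|\Pi_S\mu\|^2\le\|\mu_1\|^2+1=\|\mu\|^2-B$, whereas complete sets fit $\mu$ exactly. This proves the assertions about importance and fit in (a). It also shows that $A(S)=S_0$ on complete sets and that the error bound $\eta$ remains valid.

The only complete local maximum is $S_0$. An incomplete local maximum would have to meet $U\cup V$ in $U\cup W_L$, as in Lemma 2. Adding a missing member of $S_0$ would then improve it, either by (R3) or by completing it. This finishes the proof of (a).

**The delay.** Retain the good event for the ideal run of Appendix A, and impose (E0), (E1), (E3) and (E4) for the new regression as well. By Lemma 4 and independence, the probability that the $q$ shadows of $S_0$ are ever all played in one round is at most
$$\sum_{t\ge1}\Big(\frac2{t+3}\Big)^q\le2^{-q}\Big(1+\frac4{q-1}\Big)\le2^{1-q}.$$
Exclude this event. Exclude also the event, of probability at most $q2^{-p}$, that one of these shadows is not played in the first $p$ rounds.

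Consider an auxiliary run that applies (R1)–(R3) to all sets, with $0$ as a bonus variable. Its starters and counter arms behave exactly as in Appendix A. By (12), it rewards no bonus variable before $\tau_L$. The arms of $S_0$ thus follow their shadows, and no complete set is played before $\tau_L$. Until that time the auxiliary run therefore coincides with the run on the new regression. Together with (11), this proves the assertions for $t\le1.4^L$.

**Convergence.** Put $T=\tau_L$ and $T'=Q^4T$. Let $\rho$ be the first $t\ge T$ at which all arms of $S_0$ have balance at least $K(t)$. Fix $T\le t\le\min(\rho,T')$, and suppose that the arms of $U\cup W_L$ have had balance at least $K(\cdot)$ throughout $[T,t)$.

No arm of $V\setminus W_L$ is rewarded in this period, so only $O(R(t))$ rounds play one. Every other round is favorable to every arm of $S_0$. Each complete round rewards all of $S_0$. By (6) and the definition of $\rho$, there are consequently only $O(R(t))$ complete rounds.

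The remaining rounds reward all of $U\cup W_L$. These arms have balance at least $0.3\,T$ at time $T$, and hence at least $0.3\,t-O(R(t))\ge K(t)$ at time $t$. By induction, our supposition holds up to $\min(\rho,T')$.

If $\rho>T'$, the estimate (13) applies to every arm of $S_0$, which is a contradiction. Thus $\rho\le T'$. From $\rho$ until $T_{\max}$, (E1) makes every round complete. Each arm of $S_0$ then gains one per round, and no other arm is rewarded. By (7), Lemma 8 applies to $S_0$ at time $7T'\le2^{10pL}$. ∎

## Appendix C: Proof of Theorem 3

Let $\tilde d_i(t)$ be the balance computed, along the actual run, from the rewards before flipping. Parts (a) of Lemmas 6 and 7 use only the rules (R1)–(R3), the events (E1) and (E2), and inequality (9). They remain valid with $t_0=\lfloor e^{c'p}\rfloor$ for any fixed $c'>0$. We verify (E1), (9) and (E2) for $\tilde d_i$, with failure probabilities exponentially small in $p$. Constants may now depend on $\alpha$.

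**The event (E1).** The process $d_i-2\alpha\tilde d_i$ is a martingale with increments bounded by two. By Azuma's inequality and a union bound, $|d_i(t)-2\alpha\tilde d_i(t)|\le\alpha K(t)$ for all $i$ and $t$ with the required probability. The Hoeffding bound of Section A.1 gives (E1) for $d_i$ with $\alpha K(t)$ in place of $K(t)$. Together these imply (E1) for $\tilde d_i$.

**Inequality (9).** Until the first full round, an arm of $W_0$ evolves as an isolated arm with Bernoulli$(1/2+\alpha)$ rewards. Let $k=\lfloor\frac16\log_2t_0\rfloor$. The balance of this isolated arm ever reaches $-k$ with probability at most $[(1-2\alpha)/(1+2\alpha)]^k$.

Above that level the arm is played with probability at least $2^{-k}\ge t_0^{-1/6}$, because $\psi(a,a)=1/2$ and $\psi(a,b+1)\ge\psi(a,b)/2$. By Markov's inequality, it is therefore played $K(t_0)$ times within $t_0/20$ rounds, except with a further probability $O(t_0^{-1/6})$. Each play raises $\tilde d_i$ by one, and (E1) then keeps the arm in play. This gives (9) on (E2).

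**The event (E2).** Shadows now receive Bernoulli$(1/2-\alpha)$ rewards, generated by their own arm's flips. After $n\ge1$ plays, a shadow has balance at most $-\alpha n$, except with probability $e^{-\alpha^2n/2}$. Its play probability is then at most $e^{-\alpha^2n/4}$. The chance of more than $n$ plays by time $t_0$ is thus at most $(t_0+1)e^{-\alpha^2n/4}$. Summing the minimum of this bound and one over $n$ gives
$$\sum_{t\le t_0}\nu_t\le C_\alpha\log t_0.$$
With probability at least $2\alpha$, the balance of a shadow is never positive. Hence $\nu_t\le1-\alpha$ for every $t$.

Partition $\{1,\dots,t_0\}$ greedily into maximal intervals on which $\sum\nu_t\le1-\alpha$. Two consecutive intervals have total mass above $1/2$, so there are at most $4C_\alpha\log t_0+1$ intervals. Define $\rho_k$ as in Lemma 4. Given the randomness of the earlier starters, the shadow of $u_k$ avoids the interval containing $\rho_{k-1}$ with probability at least $\alpha$. In that case $\rho_k$ lies beyond that interval. Choose $c'$ so small that there are fewer than $\alpha m/2$ intervals. Hoeffding's inequality then gives $\rho_m>t_0$, except with probability $e^{-\alpha^2m/2}$.

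**Conclusion.** Define the times $\tau_k$ from $\tilde d_i$, allowing infinite values. Parts (a) of Lemmas 6 and 7 give $\tau_L\ge1.4^Lt_0$ and $S_t\setminus Z\ne U\cup W_L$ for all $t<\tau_L$. Here $r(S)=2\alpha D\,(|A(S)|-|S\setminus A(S)|)$, so each of these rounds costs at least $\alpha Dp/3$. Since $D/3>1/10$, the regret bound follows. ∎
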